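# ON THE ASYMPTOTIC INFORMATION BOUND WITHOUT LIKELIHOOD EXPANSIONS

Claude

*Autonomous unpublished manuscript*

Short proofs are given of two theorems of van der Vaart (1989) on estimating a differentiable functional in an i.i.d. model with paths that are differentiable in quadratic mean. The first represents the local limit laws of an estimator sequence in a normal experiment. The second is the local asymptotic minimax theorem for a convex tangent cone and a symmetric loss with closed convex sublevel sets. Both follow from the computation of one characteristic function. No expansion of the log-likelihood and no contiguity theory is used, and the minimax bound is obtained at once for arbitrary estimators.

*Key words and phrases.* Local asymptotic minimax risk, asymptotic representation, tangent cone, Hellinger affinity.

## 1. Introduction

The subject of this note is the proof of the asymptotic information bound of Hájek (1972) and Le Cam (1972), in the form given to it by van der Vaart (1989). Theorem 2.1 of the latter paper matches the local limit laws of an estimator sequence with the laws of a randomized estimator in a normal experiment. Through a generalized convolution theorem this leads to its Theorem 2.4, the local asymptotic minimax (LAM) theorem for tangent cones that are convex but need not be linear. We prove these three results in full.

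The original argument and its textbook version [van der Vaart (1998), Chapters 6–8 and 25] have the following stages:

1. expansion of the log-likelihood, giving local asymptotic normality (LAN);
2. contiguity and Le Cam's third lemma;
3. extraction of a subsequence and construction of a randomized estimator;
4. a posterior calculation for normal priors;
5. Anderson's lemma.

This gives the LAM theorem for estimators whose normalized errors are tight. Other estimators need a further argument for the mass that escapes to infinity [van der Vaart (1988), page 29]. The recent formalization of the textbook proof by Wei, Zheng, Fang and Lu (2026) accordingly assumes tightness. The simplified treatments of limit experiments by Pollard (2000) and Janssen and Ostrovski (2013) take the convergence of likelihood ratios as given. Gassiat and Stoltz (2024), following Gill and Levit (1995), avoid limit experiments by means of the van Trees inequality, but their LAM theorem is for quadratic loss.

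Here stages 1 and 2 are replaced by one short lemma. It rests on computing the characteristic function of the score under the *geometric mean* of the null distribution and a local alternative. That measure is a product, and differentiability in quadratic mean is exactly what is needed to expand one factor. The LAM theorem follows from the lemma by Fubini's theorem and Anderson's lemma. Its proof has no counterpart to stages 3 and 4. Moreover, no weak limit of the estimator is taken, so escaping mass needs no attention.

Several of the ideas have predecessors. Approximation in variation by a truncated exponential family is due to Le Cam (1960), who deduces it from LAN. Our lemma is a translation-invariant form of that approximation. Averaging the risk uniformly over a large set is the method of Ibragimov and Has'minskii (1981), Section II.12, which is the closest earlier proof of the LAM bound and also starts from LAN. The multiplicativity of Hellinger integrals is classical [see Le Cam (1986)], and limits of inner products of tensor powers are a familiar tool for pure quantum states [see Guţă (2011)]. What we add is the direct proof of the lemma and the short route from it to the theorems. The theorems themselves are not new.

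Section 2 contains the statements and Section 3 the proofs. We write $N_{\tau,\Lambda}$ for a normal law, $\phi$ for the standard normal density on $\mathbb R^m$, and $\|\cdot\|$ for the $L_1$ (variation) norm of a signed measure.

## 2. Main results

Let $X_1,\dots,X_n$ be i.i.d. with a law in a model $\mathscr P$, and let $\kappa:\mathscr P\to\mathbb R^k$ be the functional of interest. Fix $P\in\mathscr P$. A *tangent set* is a set $T(P)\subset L_2(P)$ together with, for each $g\in T(P)$, a path $t\mapsto P_{t,g}$ in $\mathscr P$ such that

$$
\int\Big[t^{-1}\big(dP_{t,g}^{1/2}-dP^{1/2}\big)-\tfrac12 g\,dP^{1/2}\Big]^2\to0,\qquad t\downarrow0. \tag{2.1}
$$

This forces $\int g\,dP=0$. The model need not be dominated, and paths with different scores need not be related in any way.

We assume that, for some vector $\tilde\kappa_P$ with coordinates in the closed linear span of $T(P)$,

$$
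t^{-1}\big(\kappa(P_{t,g})-\kappa(P)\big)\to\int\tilde\kappa_P\,g\,dP,\qquad g\in T(P). \tag{2.2}
$$

Put $\tilde J_P=\int\tilde\kappa_P\tilde\kappa_P'\,dP$. This matrix may be singular.

An estimator $T_n$ is a measurable function of $X_1,\dots,X_n$ with values in $\mathbb R^k$. Let $L_{n,g}$ be the law of $\sqrt n\,(T_n-\kappa(P_{1/\sqrt n,g}))$ when the observations are drawn from $P_{1/\sqrt n,g}$. The sequence $\{T_n\}$ has *local limit laws* if there are probability measures $L_g$ on $\mathbb R^k$ with

$$
L_{n,g}\to L_g\ \text{ weakly},\qquad g\in T(P). \tag{2.3}
$$

The first result is Theorem 2.1 of van der Vaart (1989). It puts no condition on the shape of $T(P)$.

**THEOREM 2.1 (Representation theorem).** *Assume (2.1)–(2.3). Let $\mathbf g=(g_1,\dots,g_m)'$ consist of linearly independent elements of $T(P)$, and put $\Sigma=\int\mathbf g\mathbf g'\,dP$ and $D_{\mathbf g}=\int\tilde\kappa_P\mathbf g'\,dP$. Under the parameter $h\in\mathbb R^m$, let $V\sim N_{h,\Sigma^{-1}}$, and let $U$ be uniform on $[0,1]$ and independent of $V$. There is a measurable map $\delta:\mathbb R^m\times[0,1]\to\mathbb R^k$ such that*

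$$
\mathscr L_h\big(\delta(V,U)-D_{\mathbf g}h\big)=L_{h'\mathbf g}\qquad\text{whenever }h'\mathbf g\in T(P). \tag{2.4}
$$

Theorem 2.2 of the same paper follows by a standard argument, which we include for completeness.

**COROLLARY 2.2 (Generalized convolution theorem).** *In the setting of Theorem 2.1, let the left side of (2.4) define $L_{h'\mathbf g}$ for all $h\in\mathbb R^m$. For each $\tau\in\mathbb R^m$ and each positive definite $\Lambda$ there is a probability measure $M$ such that*

$$
\int L_{h'\mathbf g}\,dN_{\tau,\Lambda}(h)=N_{0,\,D_{\mathbf g}(\Sigma+\Lambda^{-1})^{-1}D_{\mathbf g}'}*M. \tag{2.5}
$$

For the minimax bound, consider a loss $l:\mathbb R^k\to[0,\infty)$ such that

$$
l(0)=0,\qquad l(-x)=l(x),\qquad \{l\le c\}\text{ is closed and convex for all }c. \tag{2.6}
$$

**THEOREM 2.3 (LAM theorem).** *Assume (2.1), (2.2) and (2.6), and suppose that $T(P)$ is a convex cone. Then, with $G$ ranging over the finite subsets of $T(P)$ and $T_n$ over all estimators,*

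$$
\sup_G\ \liminf_{n\to\infty}\ \inf_{T_n}\ \max_{g\in G}\int l\,dL_{n,g}\ \ge\ \int l\,dN_{0,\tilde J_P}. \tag{2.7}
$$

*For an estimator sequence that satisfies (2.3), moreover,*

$$
\sup_G\ \liminf_{n\to\infty}\ \max_{g\in G}\int l\,dL_{n,g}\ \ge\ \sup_{g\in T(P)}\int l\,dL_g\ \ge\ \int l\,dN_{0,\tilde J_P}. \tag{2.8}
$$

Assertion (2.8) is Theorem 2.4 of van der Vaart (1989). Assertion (2.7) contains the extension to arbitrary estimators, which is stated there with a reference for its proof. Our proof of Theorem 2.3 does not use Theorem 2.1 or its corollary. The assumption on $T(P)$ enters only once: a convex cone that spans $\mathbb R^m$ contains arbitrarily large balls.

## 3. Proofs

Besides standard probability theory we use only the lemma of Anderson (1955), in the following form. If $l$ is bounded and continuous and satisfies (2.6), and $Z$ is a centered normal vector, then

$$
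E\,l(y+Z)\ge E\,l(Z),\qquad y\in\mathbb R^k. \tag{3.1}
$$

The case of a singular covariance matrix follows from the nonsingular case by continuity.

The following notation serves for both theorems. Let $\mathbf e=(e_1,\dots,e_m)'$ be an orthonormal basis of the span of finitely many elements of $T(P)$, and set

$$
H=\{h\in\mathbb R^m:h'\mathbf e\in T(P)\},\qquad D=\int\tilde\kappa_P\,\mathbf e'\,dP,
$$

$$
S_n=n^{-1/2}\sum_{j=1}^n\mathbf e(X_j),\qquad Y_n=\sqrt n\,\big(T_n-\kappa(P)\big).
$$

Under $P^n$ the sequence $S_n$ is asymptotically standard normal, by the central limit theorem. For $h\in H$ let $P_{n,h}$ be the $n$-fold product of $P_{1/\sqrt n,\,h'\mathbf e}$. By (2.2), for bounded and uniformly continuous $f$,

$$
\int f\,dL_{n,h'\mathbf e}=\int f(Y_n-Dh)\,dP_{n,h}+o(1), \tag{3.2}
$$

uniformly over the estimators $T_n$.

**LEMMA 3.1.** *For every $\varepsilon>0$ there is a continuous, compactly supported probability density $q$ on $\mathbb R^m$, with $\int|q-\phi|\le\varepsilon$, such that the finite measures*

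$$
dQ_{n,h}=\frac{q(S_n-h)}{\phi(S_n)}\,dP^n
$$

*satisfy $\limsup_{n}\|P_{n,h}-Q_{n,h}\|\le\varepsilon$ for every $h\in H$.*

**PROOF.** Fix $h\in H$ and $u\in\mathbb R^m$. Let $r_t$ be the square root of the $P$-density of the absolutely continuous part of $P_{t,h'\mathbf e}$, and let $w_t=\exp(itu'\mathbf e)$. As $t\downarrow0$,

$$
\begin{aligned}
t^{-1}(r_t-1)&\to\tfrac12h'\mathbf e\ \text{ in }L_2(P),&\qquad t^{-2}\int(r_t-1)\,dP&\to-\tfrac18|h|^2,\\
t^{-1}(w_t-1)&\to iu'\mathbf e\ \text{ in }L_2(P),& t^{-2}\int(w_t-1)\,dP&\to-\tfrac12|u|^2.
\end{aligned}
$$

The first line follows from (2.1) and the identity $\int(dP_{t,h'\mathbf e}^{1/2}-dP^{1/2})^2=2\int(1-r_t)\,dP$. The second follows by dominated convergence, since $u'\mathbf e$ has mean zero and variance $|u|^2$. Writing $wr=1+(w-1)+(r-1)+(w-1)(r-1)$, we obtain

$$
\int w_tr_t\,dP=1+t^2\big(-\tfrac12|u|^2-\tfrac18|h|^2+\tfrac i2u'h\big)+o(t^2).
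$$

Take $t=n^{-1/2}$ and raise this to the $n$th power. Since $\sqrt{\phi(s-h)\phi(s)}=e^{-|h|^2/8}\phi(s-h/2)$, the result is

$$
\int e^{iu'S_n}\sqrt{dP_{n,h}\,dP^n}\ \to\ e^{-|u|^2/2-|h|^2/8+iu'h/2}=\int e^{iu's}\sqrt{\phi(s-h)\phi(s)}\,ds. \tag{3.3}
$$

By Lévy's continuity theorem for finite measures, $e^{iu's}$ may be replaced in the two integrals by any bounded continuous function of $s$. Given a continuous, compactly supported density $q$, use the function $\sqrt{q(s-h)/\phi(s)}$. This gives

$$
\int\sqrt{dP_{n,h}\,dQ_{n,h}}\ \to\ A:=\int\sqrt{q\phi}\,.
$$

Also $\|Q_{n,h}\|\to\int q(s-h)\,ds=1$, by the central limit theorem. For finite measures $\mu$ and $\nu$, the Cauchy–Schwarz inequality gives

$$
\|\mu-\nu\|^2\le\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2\int\big(\sqrt{d\mu}+\sqrt{d\nu}\big)^2=\big(\|\mu\|+\|\nu\|\big)^2-4\Big(\int\sqrt{d\mu\,d\nu}\Big)^2 .
$$

Hence both $\int|q-\phi|$ and $\limsup_n\|P_{n,h}-Q_{n,h}\|$ are at most $2\sqrt{1-A^2}$. This bound is free of $h$. It is below $\varepsilon$ if $q$ is proportional to $\phi$ times a sufficiently wide continuous cutoff. □

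**PROOF OF THEOREM 2.1.** Take $\mathbf e=\Sigma^{-1/2}\mathbf g$. The substitution $(h,V)\mapsto(\Sigma^{1/2}h,\Sigma^{1/2}V)$ reduces the assertion to the case $\mathbf g=\mathbf e$, where $\Sigma=I$ and $D_{\mathbf g}=D$.

We obtain $\delta$ from a subsequence and a quantile transformation, as in van der Vaart (1989). Let $K=\mathbb R^k\cup\{\infty\}$ be the one-point compactification. By Prohorov's theorem, along a subsequence $(Y_n,S_n)$ converges in law under $P^n$ to a pair $(Y,S)$ in $K\times\mathbb R^m$, with $S$ standard normal. Identify $K$ with $[0,1]$ by a Borel isomorphism, and let $\delta(s,\cdot)$ be the quantile function of $Y$ given $S=s$. Then $\delta$ is jointly measurable, because $\delta(s,u)\le y$ if and only if $u\le\Pr(Y\le y\mid S=s)$. For $U$ uniform and independent of $S$, the pair $(\delta(S,U),S)$ has the law of $(Y,S)$.

Let $h\in H$, and let $f:\mathbb R^k\to[0,1]$ be continuous with compact support. Put $f(\infty)=0$ and $\infty-Dh=\infty$. Given $\varepsilon>0$, take $q$ from Lemma 3.1. Along the subsequence,

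$$
\int f(Y_n-Dh)\,dP_{n,h}\to\int f\,dL_{h'\mathbf e},
$$

$$
\int f(Y_n-Dh)\,dQ_{n,h}\to\int Ef\big(\delta(s,U)-Dh\big)\,q(s-h)\,ds.
$$

The first limit holds by (2.3) and (3.2). The second holds because $f(y-Dh)q(s-h)/\phi(s)$ is bounded and continuous on $K\times\mathbb R^m$. By the lemma the two limits differ by at most $\varepsilon$, and replacing $q$ by $\phi$ changes the second by at most $\varepsilon$. As $\varepsilon$ is arbitrary,

$$
\int f\,dL_{h'\mathbf e}=E_hf\big(\delta(V,U)-Dh\big).
$$

Thus the law of $\delta(V,U)-Dh$ agrees on $\mathbb R^k$ with the probability measure $L_{h'\mathbf e}$. In particular the value $\infty$ has probability zero, and we may replace it by $0$ in the definition of $\delta$. □

**PROOF OF COROLLARY 2.2.** We follow van der Vaart (1998), Proposition 8.4. Let $\eta\sim N_{\tau,\Lambda}$, let $V\sim N_{\eta,\Sigma^{-1}}$ given $\eta$, and let $U$ be independent of $(\eta,V)$. By joint normality, $W=E(\eta\mid V)-\eta$ is independent of $(V,U)$ and has law $N_{0,(\Sigma+\Lambda^{-1})^{-1}}$. The left side of (2.5) is the law of

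$$
\delta(V,U)-D_{\mathbf g}\eta=D_{\mathbf g}W+\big[\delta(V,U)-D_{\mathbf g}E(\eta\mid V)\big],
$$

and the two terms on the right are independent. □

**PROOF OF THEOREM 2.3.** If $T(P)=\{0\}$, then the right side of (2.7) is $l(0)=0$. So for (2.7) we may take $m\ge1$. Suppose first that $l$ is bounded and Lipschitz, and scale it so that $l\le1$. Put $\beta=\int l\,dN_{0,DD'}$. Given $\varepsilon>0$, take $q$ from Lemma 3.1, with support in $\{|z|\le a\}$, say. Define

$$
\rho_n(h)=\int l(Y_n-Dh)\,dQ_{n,h}=E_P\,\frac{l(Y_n-Dh)\,q(S_n-h)}{\phi(S_n)}.
$$

The convex cone $H$ contains a basis of $\mathbb R^m$, hence an open set, and hence balls of every radius. Let $B\subset H$ be a closed ball of radius $\lambda+a$, and let $B_0$ be the concentric ball of radius $\lambda>0$. For $s\in B_0$ the function $h\mapsto q(s-h)$ vanishes outside $B$. So for $s\in B_0$ and all $y\in\mathbb R^k$,

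$$
\int_B l(y-Dh)\,q(s-h)\,dh=\int l(y-Ds+Dz)\,q(z)\,dz\ \ge\ \beta-\varepsilon,
$$

by $\int|q-\phi|\le\varepsilon$ and (3.1). Fubini's theorem and the central limit theorem now give

$$
\int_B\rho_n(h)\,dh\ \ge\ (\beta-\varepsilon)\,E_P\frac{1_{B_0}(S_n)}{\phi(S_n)}\ \to\ (\beta-\varepsilon)\operatorname{vol}(B_0), \tag{3.4}
$$

since $1_{B_0}/\phi$ is bounded and almost everywhere continuous. The lower bound in (3.4) does not involve the estimator.

For $h\in B$, only values of $S_n$ within distance $a$ of $B$ contribute to $\rho_n(h)$, and there $1/\phi$ is bounded. As $l$ and $q$ are bounded and uniformly continuous, the functions $\rho_n$ have a modulus of continuity on $B$ that depends on neither $n$ nor $T_n$. Hence there is a single finite set $F\subset B$ such that, for all $n$ and $T_n$,

$$
\max_{h\in F}\rho_n(h)\ \ge\ \sup_{h\in B}\rho_n(h)-\varepsilon\ \ge\ \frac1{\operatorname{vol}(B)}\int_B\rho_n(h)\,dh-\varepsilon .
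$$

For each $h\in F$, (3.2) and Lemma 3.1 give $\int l\,dL_{n,h'\mathbf e}\ge\rho_n(h)-\varepsilon-o(1)$, uniformly in $T_n$. The choice $G=\{h'\mathbf e:h\in F\}$ therefore shows that the left side of (2.7) is at least

$$
(\beta-\varepsilon)\Big(\frac{\lambda}{\lambda+a}\Big)^m-2\varepsilon .
$$

Letting $\lambda\to\infty$ and then $\varepsilon\downarrow0$ yields the lower bound $\beta$. Now $DD'$ is the covariance matrix of $D\mathbf e$, the projection of $\tilde\kappa_P$ on the span of $\mathbf e$. The coordinates of $\tilde\kappa_P$ lie in the closed span of $T(P)$, so $DD'\to\tilde J_P$ along a suitable sequence of choices of $\mathbf e$. This proves (2.7) for bounded Lipschitz losses.

For a general $l$ satisfying (2.6), put

$$
l_j(x)=j\wedge\inf_y\big[\,l(y)\vee j|x-y|\,\big],\qquad j=1,2,\dots.
$$

These functions are even, bounded and Lipschitz, and $0\le l_j\le l_{j+1}\le l$. For $0<c\le j$,

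$$
\{l_j<c\}=\{l<c\}+\{z:|z|<c/j\}.
$$

This set is convex, so $l_j$ satisfies (2.6). The same identity shows that if $\sup_jl_j(x)<c$, then $x$ lies in the closed set $\{l\le c\}$. Thus $l_j\uparrow l$, and (2.7) for $l$ follows from (2.7) for $l_j$ by monotone convergence.

Finally assume (2.3), so that $\int l_j\,dL_{n,g}\to\int l_j\,dL_g$ for all $j$ and $g$. Taking $G=\{g\}$ and letting $j\to\infty$ gives the first inequality of (2.8). Applying (2.7) to $l_j$ gives

$$
\sup_{g\in T(P)}\int l\,dL_g\ \ge\ \sup_{g\in T(P)}\int l_j\,dL_g\ \ge\ \int l_j\,dN_{0,\tilde J_P},
$$

and the second inequality follows as $j\to\infty$. □
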